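# Schmidhuber's Speed Prior Needs a Slow Machine to Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Filan, Hutter and Leike proved a loss bound for the speed prior $S_{Kt}$ on polynomial-time measures, and left open whether Schmidhuber's prior $S_{\text{Fast}}$ satisfies one. We show that the answer depends on the speed of the reference machine. We give one explicit measure on which the bound fails for every machine with simulation exponent $c<2$. The excess loss can reach $n^\alpha$ for every $\alpha<2-c$, and it is linear for the usual interpreter. A matching construction shows that the exponent $2-c$ is optimal for almost sure loss on measures that can be forecast in almost linear time. On slower machines, $S_{\text{Fast}}$ attains Solomonoff's loss bound for all measures of any prescribed polynomial time complexity. If P = NP, a single machine gives it the bound of $S_{Kt}$ for all polynomial-time measures. Relative to an oracle, however, every machine incurs linear excess 0-1 loss infinitely often.

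**Contents.** 1 Introduction · 2 Preliminaries · 3 Lower bounds · 4 Upper bounds · 5 One machine for all polynomial-time measures · 6 Discussion

## 1 Introduction

Suppose that bits $x_1,x_2,\dots$ are drawn from an unknown measure $\mu$, and that before each bit we must take an action and suffer a bounded loss. Write $L_n^\rho$ for the expected loss in $n$ steps when the actions are chosen using a prior $\rho$. The standard guarantee has the form

$$L_n^\rho-L_n^\mu\le 2D_n+2\sqrt{L_n^\mu D_n}, \tag{1}$$

where $D_n$ does not depend on the loss function. Solomonoff's incomputable prior $M$ achieves $D_n=O(1)$ for every computable $\mu$ (Solomonoff, 1978; Hutter, 2007).

Schmidhuber (2002) introduced a computable prior $S_{\text{Fast}}$ that penalises running time. Filan et al. (2016) defined a variant $S_{Kt}$ and proved (1) for it, with $D_n=O(\log n)$, whenever $\mu$ is estimable in polynomial time by a semimeasure. Their result holds for every reference machine with polynomial simulation overhead. For $S_{\text{Fast}}$ they obtained the bound only for deterministic $\mu$, and suspected that it fails for stochastic $\mu$ (see also Leike, 2016, Sec. 3.6.2).

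Section 3 confirms this suspicion for every efficient reference machine. There is a measure $\mu_*$ on which any machine that simulates $s$ steps in time $O(s^c)$, with $c<2$, needs $D_n\ge n^{2-c-o(1)}$. For the usual interpreter, the excess loss is linear for a fixed loss function. We also show that the logarithmic bound for deterministic sequences is tight on every machine.

Section 4 shows that the failure can be repaired by slowing the machine down, and that the trade-off $2-c$ is exact. With enough slowdown we obtain $D_n=O(1)$ on any class of measures with a fixed polynomial time bound.

Both results have the same cause. The prior $S_{\text{Fast}}$ weights a program $p$ by $4^{-|p|}$, so a program that reads its input only when necessary gives an event of probability $\delta$ a weight near $\delta^2$. A program that reads $\log(1/\delta)$ bits in advance gives the correct odds, but loses a factor $\delta$ in total weight. It can control the prediction only if its competitors are slowed down by a factor $1/\delta$.

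Section 5 asks whether one machine can serve all polynomial time bounds at once. Such a machine exists if P = NP, so extending our lower bound to all reference machines would separate P from NP. Relative to a suitable oracle, no such machine exists.

## 2 Preliminaries

### 2.1 Setup and notation

Let $\mathbb B=\{0,1\}$, and let $\log$ denote the binary logarithm. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if also $g\lesssim f$. Constants may depend on the reference machine and on $\mu$.

Machines are monotone Turing machines with any finite number of work tapes. We write $p\xrightarrow{T}x$ if $T$ has read exactly $p$ when it prints the last symbol of $x$. The number of steps taken is $\operatorname{time}(T,p,x)\ge\max\{|p|,|x|\}$.

A *reference machine* $U$ has a prefix-free code $I$ for machines such that $I(T)p\xrightarrow{U}x$ if and only if $p\xrightarrow{T}x$, with polynomial overhead in time. We omit $U$ from the notation when it is clear.

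**Definition 1.** A reference machine $U$ has *exponent $c$ on $T$* if
$$\operatorname{time}(U,I(T)p,x)=O(\operatorname{time}(T,p,x)^c),$$
with a constant depending on $T$. It has *exponent $c$* if this holds for all $T$.

The usual step-by-step interpreter, which keeps the transition table on a separate tape, has exponent 1 on every machine with one work tape. The simulation of Hennie and Stearns (1966) gives a reference machine $V$ that simulates $s$ steps of any machine in $O(s\log s)$ steps. We fix such a $V$.

**Definition 2.** A *forecaster* is an algorithm that alternately outputs a rational distribution $\pi(\cdot\mid x_{<t})$ on $\mathbb B$ and receives $x_t$. It may stop forecasting. Put $\pi(x)=\prod_{t\le|x|}\pi(x_t\mid x_{<t})$. For an integer $d\ge1$, the class $\mathcal M_d$ consists of the measures $\mu$ such that $\mu(x)\lesssim\pi(x)$ for some forecaster that always makes its first $n$ forecasts within $n^{d+o(1)}$ steps.

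Filan et al. assume that $\mu\asymp\nu$ for a rational-valued semimeasure $\nu$ computable in polynomial time. Forecasting in proportion to $\nu(x0)$ and $\nu(x1)$ gives $\pi\ge\nu$. So each of their measures belongs to some $\mathcal M_d$.

### 2.2 $S_{\text{Fast}}$ and $M$

Solomonoff's prior is $M(x)=\sum_{p\to x}2^{-|p|}$. We abbreviate $S_{\text{Fast}}$ to $S$. It is defined by

$$S(x)=\sum_{i\ge1}2^{-i}\sum_{p\to_i x}2^{-|p|},$$

where $p\to_i x$ means that $p\to x$ and $|p|+\log\operatorname{time}(p,x)\le i$. Summing over $i$ gives, for nonempty $x$,

$$S(x)=\sum_{p\to x}2\cdot4^{-|p|}\,2^{-\lceil\log\operatorname{time}(p,x)\rceil}. \tag{2}$$

We use three consequences of (2).

- A program $p\to x$ contributes at least $4^{-|p|}/\operatorname{time}(p,x)$.
- The programs for $x$ that take at least $\theta$ steps contribute at most $2M(x)^2/\theta$ in total.
- We have $S(x0)+S(x1)\le S(x)$. This remains true if (2) is restricted by upper bounds on length and time, because the extensions of a program for $x$ that compute $x0$ or $x1$ form a prefix-free set and take longer.

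For a sequence drawn from $\mu$, let $K=\sup_t M(x_{1:t})/\mu(x_{1:t})$. The minimal strings on which this ratio exceeds $y$ form a prefix-free set, so

$$\mu(K>y)\le1/y. \tag{3}$$

In particular, $K$ is almost surely finite.

### 2.3 Loss

A loss function assigns a value $\ell_t(b,y)\in[0,1]$ to outcome $b\in\mathbb B$ and action $y\in\mathbb B$ at step $t$. The predictor $\Lambda_\rho$ chooses a $y$ minimising $\sum_b\rho(x_{<t}b)\ell_t(b,y)$, with ties broken arbitrarily. Its realised loss in $n$ steps is $\mathcal L_n^\rho$, and $L_n^\rho=\mathbb E_\mu\mathcal L_n^\rho$.

Let $\hat\rho$ be the measure with $\hat\rho(b\mid x)=\rho(xb)/(\rho(x0)+\rho(x1))$. It leads to the same actions as $\rho$. Define

$$h_t(\mu,\xi)=\sum_b\Big(\sqrt{\mu(b\mid x_{<t})}-\sqrt{\xi(b\mid x_{<t})}\Big)^2,\qquad H_n=\sum_{t\le n}\mathbb E_\mu h_t(\mu,\hat S).$$

By Hutter (2007, Eqs. 5 and 8), which hold for any two measures,

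$$\tfrac12\Big(\sqrt{L_n^S}-\sqrt{L_n^\mu}\Big)^2\le H_n\le\mathbb E_\mu\ln\frac{\mu(x_{1:n})}{\hat S(x_{1:n})}. \tag{4}$$

Thus (1) holds for $S$ with $D_n=2H_n$.

We also use Lévy's strong law (Freedman, 1973). If $X_t\in[0,1]$ are adapted random variables with conditional means $m_t$ given the past, then almost surely
$$\sum_{t\le n}X_t=(1+o(1))\sum_{t\le n}m_t+O(1).$$

## 3 Lower bounds

### 3.1 Stochastic sequences on fast machines

We first define the measure. Every integer $k\ge3$ is uniquely of the form $a2^m+r$ with $a\in\{3,4,5\}$ and $0\le r<2^m$. Encode $k$ as $(00)^m$, followed by $a-2$ in two bits and $r$ in $m$ bits. Fair coin flips produce this codeword with probability $P(k)=2^{-3m-2}$. These probabilities sum to 1, and $k^{-3}\le P(k)\le54k^{-3}$.

The machine $T_*$ repeats the following steps, printing one *block* each time.

1. Read the codeword of a *parameter* $k$, and print $1^k0$.
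2. Read bits until either a zero or $k$ ones have been read. Call this word $w$.
3. Print a *flag*, which is 1 if $w=1^k$ and 0 otherwise. Then print $w$.

One work tape suffices. It holds a few binary counters on parallel tracks, and since counting to or from $k$ takes $O(k)$ steps, so does a block.

Let $\mu_*$ be the output distribution of $T_*$ on fair coin flips. Its blocks are independent and identically distributed, with finite mean length. The values $\mu_*(x)$ are rational and computable in polynomial time, so the bound of Filan et al. for $S_{Kt}$ applies to it.

Moreover, $\mu_*\in\mathcal M_1$. Up to complementation, each nontrivial conditional probability at step $t$ has one of the forms
$$\frac{P(j)}{\sum_{k\ge j}P(k)},\qquad 2^{-k},\qquad \frac1{2-2^{j-k+1}},$$
with parameters at most $t$. These can be approximated within $t^{-2}$ in polylogarithmic time. Adding $t^{-2}$ to both entries of the approximating distribution and normalising gives $\pi(b\mid x_{<t})\ge\mu_*(b\mid x_{<t})/(1+2t^{-2})$.

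We use the *insurance loss* with premiums $\tau_t\in(0,1]$:

$$\ell_t(b,1)=\tau_t,\qquad \ell_t(b,0)=b.$$

The conditional expected loss of $\Lambda_{\mu_*}$ at step $t$ is at most $\tau_t$.

**Theorem 3** (*$S_{\text{Fast}}$ fails on every fast machine*). Let $U$ have exponent $c$ on $T_*$, where $1\le c<2$, and let the data be drawn from $\mu_*$.

(a) If $c=1$, there is an $a>0$ such that for every constant premium $\tau\le1/2$,
$$\liminf_{n\to\infty}\frac{L_n^S}{n}\ge\frac{a\sqrt\tau}{\log^3(1/\tau)},\qquad\text{whereas}\qquad \frac{L_n^{\mu_*}}n\le\tau.$$

(b) For every $\alpha\in(0,2-c)$ there are premiums for which, almost surely,
$$\mathcal L_n^S/n^\alpha\to\infty\qquad\text{and}\qquad\mathcal L_n^{\mu_*}/n^\alpha\to0.$$
The same limits hold for the expected losses.

For small $\tau$, part (a) gives linear excess loss, and the ratio of the two losses can be made arbitrarily large. The proof rests on the following estimate.

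**Lemma 4.** There is a constant $C\ge16$ with the following property. Suppose that the sampled sequence has a flag $x_t=1$ in a block with parameter $k$. If
$$CK^24^{-k}t^{c-1}<\tau_t,$$
then $\Lambda_S$ incurs loss 1 at step $t$.

*Proof of Lemma 4.* Put $x=x_{<t}$. This string determines the input $q$ that $T_*$ has read on printing it. Hence $\mu_*(x)=2^{-|q|}$ and $\mu_*(x1)=2^{-k}\mu_*(x)$.

On input $q0$, the machine $T_*$ prints $x0$ in $O(t)$ steps. Therefore
$$S(x0)\gtrsim\mu_*(x)^2/t^c.$$
Every program for $x1$ takes at least $t$ steps, so
$$S(x1)\le2M(x1)^2/t\le2K^24^{-k}\mu_*(x)^2/t.$$
For a suitable $C$, the hypothesis now gives $S(x1)<\tau_tS(x0)$. Thus $\Lambda_S$ chooses action 0. ∎

*Proof of Theorem 3.* By the strong law of large numbers, there is a $\kappa>0$ such that almost surely, for all large $n$, the first $\lfloor\kappa n\rfloor$ blocks lie within $x_{1:n}$. Let $B_{n,k}$ count those among the first $\lfloor\kappa n\rfloor$ blocks that have parameter $k$ and flag 1. This variable is binomial, with success probability at least $k^{-3}2^{-k}$.

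For (a), take the least $k$ with $4C\,4^{-k}<\tau$. Then $k\ge3$, $2^{-k}\asymp\sqrt\tau$ and $k\asymp\log(1/\tau)$. By (3), the event $K\le2$ has probability at least $1/2$. Almost surely on this event, Lemma 4 gives
$$\liminf_n\mathcal L_n^S/n\ge\lim_nB_{n,k}/n\ge\kappa k^{-3}2^{-k}.$$
Fatou's lemma proves (a).

For (b), choose $0<\eta<\min\{\alpha,(2-c-\alpha)/3\}$, and set
$$\tau_t=t^{-(1-\alpha+\eta)},\qquad k_n=\lceil(1-\alpha-\eta)\log n\rceil.$$
The first $n$ premiums sum to $O(n^{\alpha-\eta})$. Together with Lévy's strong law, this proves both claims about $\Lambda_{\mu_*}$.

For $t\le n$ we have
$$4^{-k_n}t^{c-1}/\tau_t\le n^{c-2+\alpha+3\eta}\to0.$$
Since $K$ is almost surely finite, Lemma 4 gives $\mathcal L_n^S\ge B_{n,k_n}$ for all large $n$. The mean of $B_{n,k_n}$ is $\Omega(n^{\alpha+\eta}/\log^3n)$. By Chernoff's bound and the Borel–Cantelli lemma, $B_{n,k_n}$ is almost surely at least half its mean for all large $n$. Hence $\mathcal L_n^S/n^\alpha\to\infty$, and Fatou's lemma gives the claim in expectation. ∎

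Combining the theorem with (4) gives a statement about log-loss.

**Corollary 5.** Under the hypotheses of Theorem 3,
$$\mathbb E_{\mu_*}\ln\frac{\mu_*(x_{1:n})}{\hat S(x_{1:n})}\ge H_n\ge n^{2-c-o(1)}.$$
If $c=1$, then $H_n=\Omega(n)$.

### 3.2 Deterministic sequences on arbitrary machines

The next result shows that the logarithmic bound of Filan et al. (2016, Thm. 12) cannot be improved on any machine. We adapt their adversarial sequence, making its ones so sparse that it stays computable in polynomial time.

**Theorem 6** (*Logarithmically many errors are unavoidable*). For every reference machine there is a polynomial-time computable sequence $z$ on which $\Lambda_S$, with 0-1 loss, makes at least $\log n-2$ errors in the first $n$ steps, for all large $n$.

*Proof.* The terms with index greater than $i$ in the definition of $S(x)$ sum to at most $2^{-i}$. Summing until the partial sum reaches $10\cdot2^{-i}$ therefore gives an estimate $s(x)$ with $s(x)\le S(x)\le1.1s(x)$. This takes time polynomial in $|x|$ and $1/S(x)$.

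Call $t$ a *probe* if $t\ge2^{j+1}$, where $j$ is the number of ones in $z_{<t}$. Set $z_t=1$ if $t$ is a probe and $s(z_{<t}0)\ge2s(z_{<t}1)$. Otherwise set $z_t=0$. Each one in $z$ causes an error, and each probe satisfies $S(z_{1:t})\le\frac34S(z_{<t})$.

Suppose that the first $n$ steps contain $m$ probes and $j$ ones. Then $j\le\log n$. The string $z_{1:n}$ can be printed in polynomial time from the lengths of the $j+1$ runs of zeros among the probe outcomes. If $n+1$ is a probe, the same holds for both $z_{1:n}0$ and $z_{1:n}1$, after increasing the last length by at most one. A length $a$ has a self-delimiting code of at most $2\log(a+1)+1\le a/10+O(1)$ bits. So each of these strings $x$ satisfies
$$S(x)\ge2^{-m/5}n^{-O(1)}.$$

Since $S(z_{1:n})\le(3/4)^m$ and $\log(4/3)>1/5$, we get $m=O(\log n)$. All the values estimated at probes are therefore at least inverse polynomial, and $z$ is computable in polynomial time.

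Finally, every step from $2^{j+1}$ to $n$ is a probe. Hence $2^{j+1}\ge n-m\ge n/2$ for large $n$. ∎

## 4 Upper bounds

We now construct machines on which $S$ predicts well. Since $\mu_*\in\mathcal M_1$, the first result matches the almost sure statement of Theorem 3(b).

**Theorem 7** (*The exponent $2-c$ is optimal*). Let $1<c\le2$ and $\alpha>2-c$. There is a reference machine with exponent $c$ such that, for every $\mu\in\mathcal M_1$ and every loss function, almost surely
$$\mathcal L_n^S\le(1+o(1))\mathcal L_n^\mu+o(n^\alpha).$$

**Theorem 8** (*Solomonoff's bound on a slow machine*). For every $d\ge1$ there is a reference machine with exponent $d+7$ on which $S$ satisfies (1) with $D_n=O(1)$ for every $\mu\in\mathcal M_d$.

### 4.1 Two lemmas

The first lemma modifies the arithmetic decoder of Filan et al. (2016, Lem. 10) so that it reads ahead. We implement it with short integer registers, as in Witten et al. (1987).

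**Lemma 9.** Fix a rational $\beta>0$. From a forecaster $\pi$ one can construct a machine $E$, with an associated measure $\xi$, that has the following properties. If $\pi$ makes no forecast after $x$, then $E$ prints no proper extension of $x$. Otherwise, with $t=|x|+1$:

(i) $\sum_{p\xrightarrow{E}xb}2^{-|p|}=\xi(xb)\ge\pi(xb)/6$ for $b\in\mathbb B$.

(ii) All programs for $x0$ and $x1$ take the same time. This time exceeds the time used by $\pi$ by at most a factor polylogarithmic in $t$.

(iii) There is a number $g$ between $\frac14\xi(x)^2t^{-\beta}$ and $\xi(x)^2t^{-\beta}$ such that, for $b\in\mathbb B$,
$$\xi(b\mid x)-2t^{-\beta}\le\frac1g\sum_{p\xrightarrow{E}xb}4^{-|p|}\le\xi(b\mid x).$$

*Proof of Lemma 9.* We define nested half-open intervals $J_x$, starting with $[0,1)$, and let $\xi(x)$ be the length of $J_x$. Where $\pi$ has stopped, extend $\xi$ by fair coin flips.

The interval $J_x$ consists of $R$ consecutive cells of the grid of mesh $2^{-m}$. Initially $R=1$ and $m=0$. At step $t$, put $G_t=2^{\lceil\beta\log t\rceil}$, and halve the mesh until $R\ge4t^2G_t$. Give $\lfloor R\,\pi(b\mid x)\rfloor+1$ cells to a symbol $b$ with $\pi(b\mid x)\le1/2$, and the remaining cells to the other symbol. This defines $J_{x0}$ and $J_{x1}$. Both are nonempty, and both symbols satisfy
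$$\xi(b\mid x)\ge\Big(1-\frac1{2t^2}\Big)\pi(b\mid x).$$
The product of these factors over all $t$ exceeds $1/6$.

Let $[p]$ be the dyadic interval associated with $p$, and let $\lambda$ be the least integer with $2^{-\lambda}\le\xi(x)/G_t$. Having printed $x$, the machine reads until its total input $p$ satisfies

$$|p|\ge\lambda\qquad\text{and}\qquad[p]\subseteq J_{xb}\ \text{ for some }b. \tag{5}$$

It then prints $b$. Both conditions hold by the time $|p|=m$.

Since $\lambda$ does not decrease as $x$ grows, (5) implies the corresponding conditions at all earlier steps. The programs for $xb$ are therefore exactly the minimal strings satisfying (5) for that $b$. Their intervals partition $J_{xb}$, which proves (i).

All these programs have length at least $\lambda$. Those of length exactly $\lambda$ cover all of $J_{xb}$ except a set of length at most $2\cdot2^{-\lambda}$. This proves (iii) with $g=2^{-\lambda}\xi(x)$.

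To implement $E$, it suffices to store $t$, $R$, the split of $R$, and the width and offset of $[p]$ within $J_x$, measured in cells. As $R\le8t^2G_t$, these integers have $O(\log t)$ bits. Running $\pi$ and computing the split take time depending only on $x$. The remaining work at step $t$ takes polylogarithmic time, and a clock on a separate tape pads it to a duration depending only on $t$. Induction on $t$ gives (ii). ∎

By (iii), competing decoders are weighted by the squares of their likelihoods, so the usual Bayesian argument does not apply. The second lemma replaces it. Its proof is the standard Hellinger supermartingale argument (see, for example, Hutter and Muchnik, 2007), with an adjustable exponent.

**Lemma 10.** Let $\mu$ and $\xi$ be measures, and put $Z_t=\xi(x_{<t})/\mu(x_{<t})$. If $0\le v_t\le\min\{1,AZ_t^2\}$ for all $t$, then for every $\gamma\in(0,1/2]$,
$$\sum_t\mathbb E_\mu[v_th_t(\mu,\xi)]\le A^{\gamma/2}/\gamma.$$

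*Proof of Lemma 10.* Write $h_t=h_t(\mu,\xi)$. By Jensen's inequality,
$$\mathbb E_\mu[Z_{t+1}^\gamma\mid x_{<t}]\le Z_t^\gamma\Big(\sum_b\sqrt{\mu(b\mid x_{<t})\xi(b\mid x_{<t})}\Big)^{2\gamma}=Z_t^\gamma(1-h_t/2)^{2\gamma}\le Z_t^\gamma(1-\gamma h_t).$$
Since $Z_1=1$, telescoping gives $\sum_t\mathbb E_\mu[Z_t^\gamma h_t]\le1/\gamma$. It remains to note that $v_t\le v_t^{\gamma/2}\le A^{\gamma/2}Z_t^\gamma$. ∎

### 4.2 The reference machines

All our machines have the same form.

- On input $0p$, the machine $U$ runs $V$ on $p$, with pauses of polynomial length. This makes $U$ a reference machine.
- On input $1^i0p$, for $i\ge1$, it runs the decoder of Lemma 9 for a forecaster $\pi_i$ on $p$, with pauses depending only on $i$ and the output position.

The decoder is built into $U$, so the equality of times in Lemma 9(ii) holds for the steps of $U$ itself.

Fix $x$ with $\mu(x)>0$, and put $t=|x|+1$. Let $\xi_i$ be the measure of branch $i$, and let $\theta_i(x)$ be the time at which that branch prints the symbol after $x$. By (2) and Lemma 9, its contribution to $S(xb)$ lies between $u_i(\xi_i(b\mid x)-2t^{-\beta})$ and $u_i\xi_i(b\mid x)$, where $u_i$ does not depend on $b$ and

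$$u_i\asymp4^{-i}\xi_i(x)^2t^{-\beta}/\theta_i(x) \tag{6}$$

uniformly in $i$. If $\pi_i$ has stopped, put $u_i=0$.

Let $u=\sum_iu_i$, which is positive in each application below, and define
$$v_i=u_i/u,\qquad \zeta(b\mid x)=\sum_iv_i\xi_i(b\mid x),\qquad\sigma(b)=S(xb)/u.$$
Let $u\,r(b)$ be the contribution of branch 0 to $S(xb)$. Then

$$\zeta(b\mid x)-2t^{-\beta}\le\sigma(b)\le\zeta(b\mid x)+r(b). \tag{7}$$

Convexity of the squared Hellinger distance gives

$$h_t(\mu,\zeta)\le\sum_iv_ih_t(\mu,\xi_i). \tag{8}$$

Normalising $\sigma$ at most doubles its $\ell_1$ distance from $\zeta(\cdot\mid x)$. The squared Hellinger distance is at most the $\ell_1$ distance, and at most 2. Since $\min\{1,y\}\le\sqrt y$, the triangle inequality for $\sqrt{h_t}$ yields

$$h_t(\mu,\hat S)\lesssim h_t(\mu,\zeta)+t^{-\beta}+\sqrt{r(0)+r(1)}. \tag{9}$$

For Theorems 7 and 8, let $\pi_1,\pi_2,\dots$ enumerate all forecasters, treating an invalid output as stopping. We simulate them with logarithmic overhead. Take rationals $d'>d$ and $c>d'+\beta$. Before printing symbol $t$, branch 0 pauses for $\Theta(t^{c-1})$ steps, and every other branch pauses for $\Theta(t^{d'-1})$ steps. The resulting machine has exponent $c$.

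We have $\theta_i(x)\gtrsim t^{d'}$ uniformly in $i$. If $\mu\in\mathcal M_d$, then some branch has both $\xi_i\gtrsim\mu$ and $\theta_i(x)\lesssim t^{d'}$. So $u\gtrsim\mu(x)^2t^{-\beta-d'}$, and consequently

$$v_i\lesssim4^{-i}\Big(\frac{\xi_i(x)}{\mu(x)}\Big)^2,\qquad r(b)\lesssim t^{d'+\beta-c}\Big(\frac{M(xb)}{\mu(x)}\Big)^2. \tag{10}$$

Applying Lemma 10 with $\gamma=1/2$ to each term of (8) gives

$$\sum_t\mathbb E_\mu h_t(\mu,\zeta)\lesssim\sum_i4^{-i/4}<\infty. \tag{11}$$

*Proof of Theorem 7.* Decreasing $c$ and $\alpha$ if necessary, assume that $c$ is rational and $2-c<\alpha<1$. Use the construction with $d=1$ and rationals satisfying
$$1-\alpha<\beta<c-1,\qquad1<d'<c-\beta.$$

Lemma 9(i) gives $\hat M\ge M\gtrsim\mu$. Lemma 10 with $v_t=1$ then shows that $\sum_th_t(\mu,\hat M)$ is almost surely finite. By (11), so is $\sum_th_t(\mu,\zeta)$.

Fix $\eta>0$. By (10),
$$r(b)\lesssim t^{d'+\beta-c}K^2\hat M(b\mid x).$$
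Hence almost surely $r(b)\le\eta\hat M(b\mid x)$ for both $b$ and all large $t$.

For nonnegative $y$ and $z$ we have $y\le(1+\eta)z+(1+1/\eta)(\sqrt y-\sqrt z)^2$. Applying this to (7) gives, for large $t$,
$$\mu(b\mid x)\le(1+\eta)\sigma(b)+\varepsilon_t,\qquad\sigma(b)\le(1+\eta)^2\mu(b\mid x)+\varepsilon_t,$$
where
$$\varepsilon_t=O_\eta\big(t^{-\beta}+h_t(\mu,\zeta)+h_t(\mu,\hat M)\big).$$

The action of $\Lambda_S$ minimises $\sum_b\sigma(b)\ell_t(b,y)$. Its conditional expected loss is therefore at most $(1+\eta)^3$ times that of $\Lambda_\mu$, plus $O_\eta(\varepsilon_t)$. Almost surely, $\sum_{t\le n}\varepsilon_t=O(n^{1-\beta})=o(n^\alpha)$. Lévy's strong law now gives
$$\mathcal L_n^S\le(1+\eta)^4\mathcal L_n^\mu+o(n^\alpha)$$
almost surely. This holds for every rational $\eta>0$, which proves the theorem. ∎

*Proof of Theorem 8.* Take $d'=d+1$, $\beta=2$ and $c=d+7$. By (10),
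$$\mathbb E_\mu\sqrt{r(0)+r(1)}\lesssim t^{-2}\,\mathbb E_\mu\frac{M(x_{<t})}{\mu(x_{<t})}\le t^{-2}.$$
Equations (9) and (11) give $H_n=O(1)$, and (4) completes the proof. ∎

## 5 One machine for all polynomial-time measures

By Theorem 6, the machine in Theorem 8 must depend on $d$. The best that a single machine could achieve on $\bigcup_d\mathcal M_d$ is $D_n=O(\log n)$, which is the bound known for $S_{Kt}$.

### 5.1 A conditional construction

**Theorem 11** (*One machine suffices if P = NP*). If P = NP, there is a reference machine on which $S$ satisfies (1) with $D_n=O(\log n)$ for every $\mu\in\bigcup_d\mathcal M_d$.

*Proof.* Let $M_N(x)$ be the probability that $V$, on fair coin flips, prints $x$ within $N$ steps. This is a semimeasure, and $2^NM_N(x)$ is a #P function of $(1^N,x)$.

Stockmeyer (1985) showed that every #P function can be approximated deterministically within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$, using a $\Sigma_2^p$ oracle. If P = NP, the oracle can be removed. So we can compute a value between $M_N(x)$ and $(1+1/N)M_N(x)$ in time $N^{O(1)}$ whenever $|x|\le N$.

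Put $N_i=2^{2^i}$. The forecaster $\pi_i$ forecasts in proportion to these estimates of $M_{N_i}(x0)$ and $M_{N_i}(x1)$, or uniformly if both vanish. It stops after $N_i$ forecasts. Since $(1+1/N)^N<3$, we have $\pi_i(x)\ge M_{N_i}(x)/3$, and hence

$$\xi_i(x)\ge M_{N_i}(x)/18\qquad\text{for }|x|\le N_i. \tag{12}$$

Use the general form of Section 4.2 with these forecasters and $\beta=2$. Choose an integer $a\ge1$ such that the whole run of decoder $i$ takes $O(N_i^a)$ steps, and let branch $i$ begin with a pause of $\Theta(N_i^a)$ steps. Then (6) becomes

$$u_i\asymp4^{-i}\xi_i(x)^2t^{-2}N_i^{-a}\qquad\text{for }t\le N_i, \tag{13}$$

and $u_i=0$ for $t>N_i$. Branch 0 pauses so that $s$ steps of $V$ take $\Theta(s^{2a+12})$ steps.

We first bound the contribution of branch 0. Group its programs for $xb$ by the least $i$ such that their running time $s$ on $V$ is at most $N_i$. In group $i$ we have $t\le s\le N_i$ and $s\ge\sqrt{N_i}/2$. By (12) and (13), the group contributes at most a constant times
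$$M_{N_i}(xb)^2N_i^{-a-6}\lesssim u_i\,4^it^2N_i^{-6}\le u_it^{-2}.$$
Thus $r(b)\lesssim t^{-2}$, and the last two terms of (9) sum to $O(\log n)$ over $t\le n$.

It remains to bound the sum of (8). Let $\mu\in\mathcal M_d$. Running the decoder of its forecaster on $V$ shows that there is an integer $m\ge1$ with $M_{N_{i+m}}(x)\gtrsim\mu(x)$ whenever $|x|\le N_i$. Here we use $N_{i+m}=N_i^{2^m}$. By (12) and (13),

$$u\ge u_{i+m}\gtrsim4^{-i}\mu(x)^2t^{-2}N_{i+m}^{-a}\qquad\text{for }t\le N_i. \tag{14}$$

It follows that $v_i\lesssim N_{i+m}^a(\xi_i(x)/\mu(x))^2$ at every step. Lemma 10 with $\gamma=2^{-i}$ bounds the total expected contribution of index $i$ to (8) by $O(2^i)$.

Let $j$ be least with $n\le N_j$. The indices $i<j+m$ contribute $O(2^j)=O(\log n)$ in total. For $i\ge j+m$ and $t\le n$, applying (14) with index $j$ gives
$$v_i\lesssim4^{j-i}(\xi_i(x)/\mu(x))^2.$$
By Lemma 10 with $\gamma=1/2$, these indices contribute $O(1)$ up to step $n$. Hence $H_n=O(\log n)$, and (4) completes the proof. ∎

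### 5.2 An oracle relative to which every machine fails

We now give all machines access to an oracle. A computation of $s$ steps makes at most $s$ queries, each of length at most $s$. The proof of Theorem 11 relativises, so its conclusion holds relative to an oracle with P = NP (Baker et al., 1975). The opposite conclusion also holds relative to an oracle.

**Theorem 12** (*Linear excess loss on every machine, relative to an oracle*). There is an oracle $O$ relative to which the following holds. For every reference machine there is a polynomial-time computable measure $\mu$ such that, with 0-1 loss,
$$L_n^S-L_n^\mu\ge n/2000$$
for infinitely many $n$.

The oracle gives each history a short name. Fast programs then dominate $S$, although they know nothing about the bits that follow.

*Proof.* Assign to each stage $s\ge1$ a pair $(U,c)$, consisting of an oracle machine and a positive integer $c\le s$. Use an efficiently computable schedule in which every pair occurs infinitely often. Let $N_0=16$ and $N_s=2^{N_{s-1}}$. We start with $O$ empty, and never change the answer to a query once it has been *frozen*.

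*The construction.* At stage $s$, write $N=N_s$ and $r=c\log N$. Every query added at this stage is a tuple beginning with $1^N$. Earlier stages freeze only queries of length at most $N_{s-1}^{3s}<N$, so they do not interfere.

Divide positions $N/2+1,\dots,N$ into $\lfloor N/(16r)\rfloor$ rounds, ignoring any remainder. Each round has $7r$ free positions followed by $r$ *forced* positions.

In round $i$, let $X$ be the set of strings that end just before its forced positions and obey the earlier forced bits of this stage. Then $\#X=2^m$, where $m=N/2+7ri$. We perform three steps.

1. Give each $x\in X$ a distinct name $q\in\mathbb B^{m+1}$ for which no query $(1^N,\text{name},q,j,b)$ is frozen. Add $(1^N,\text{name},q,j,x_j)$ to $O$ for each $j\le|x|$.
2. Run $U$ on every input of length $m+3r$ for $2^{3r}$ steps, stopping if it requests more input. Freeze all queries made. Let $F(z)$ be the part of the sum (2) for $z$ that comes from programs of length at most $m+3r$ and time at most $2^{3r}$. Later changes to $O$ do not affect $F$.
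3. Extend each $x\in X$ by $r$ forced bits. After a history $z$, the forced bit is 1 if $F(z0)\ge2F(z1)$, and 0 otherwise.

Step 2 freezes at most $2^{m+6r}$ queries. The earlier rounds of the stage have therefore frozen at most $2\cdot2^{m-r}\le2^m$ queries, so enough names remain for step 1.

At the end of the stage, add $(1^N,\text{bit},z,1^{2^{3r}})$ to $O$ for each $z$ whose forced successor is 1. These queries are too long to have been frozen.

The measure $\mu$ associated with $(U,c)$ obeys the forced bits in the stages assigned to that pair, and flips a fair coin everywhere else. Forced positions exceed $N/2$, and $2^{3r}=N^{3c}$. So $\mu$ is computable in polynomial time relative to $O$.

*The analysis.* Suppose that $U$ is a reference machine relative to $O$. Let $x\in X$, and let $w$ be a word of length at most $r$ with $j$ ones. A fixed oracle machine prints $xw$ when given $N$, $m$, the name of $x$, the numbers $|w|$ and $j$, and the rank of $w$ among such words. On $U$, this program has length $m+\log\binom{|w|}{j}+O(\log N)$ and takes time $N^{O(1)}$, with constants independent of $c$.

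Fix $c\ge200$ so large that the $O(\log N)$ term is at most $r/100$ and the time is at most $2^{r/100}$. In every round of a stage assigned to $(U,c)$, we then have

$$F(xw)\ge4^{-m}\binom{|w|}{j}^{-2}2^{-0.03r}\ge4^{-m}2^{-2.03r}. \tag{15}$$

Call $x\in X$ *typical* if $M(x)\le2^{-m+r/100}$. At most $2^{m-r/100}$ members of $X$ are atypical. Each has $\mu$-probability at most $N2^{-m}$, because earlier stages force at most $\log N$ bits. So the history is typical with probability at least $1/2$.

Let $x$ be typical and put $z=xw$. The programs omitted from $F(z)$ are either long or slow, so
$$S(z)-F(z)\le2\cdot2^{-m-3r}M(x)+2\cdot2^{-3r}M(x)^2\le4^{1-m}2^{-2.98r}<F(z).$$
Whenever the forced bit after a history $z$ in this round is 1, it follows that
$$S(z0)\ge F(z0)\ge2F(z1)>S(z1).$$
Thus $\Lambda_S$ errs at every one in the forced word $y$ that follows $x$.

Each forced bit multiplies $F$ by at most $2/3$. Therefore
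$$F(xy)\le(2/3)^r\cdot2M(x)^2\le2\cdot4^{-m}2^{-0.56r}.$$
If $y$ had $j\le r/32$ ones, then $\binom rj\le2^{0.21r}$, and (15) would give $F(xy)\ge4^{-m}2^{-0.45r}$. This is a contradiction, so $\Lambda_S$ makes more than $r/32$ errors on $y$.

The predictor $\Lambda_\mu$ makes no errors on forced bits, and all predictors have the same expected loss on fair bits. Hence, for all large stages assigned to $(U,c)$,
$$L_N^S-L_N^\mu\ge\frac12\cdot\frac r{32}\Big\lfloor\frac N{16r}\Big\rfloor\ge\frac N{2000}.\qquad∎$$

## 6 Discussion

The loss bound for $S_{Kt}$ survives every polynomial change in the speed of the reference machine. Whether $S_{\text{Fast}}$ satisfies it depends on that speed. On the single measure $\mu_*$, its log-loss regret after normalisation is linear for the usual interpreter, while its total Hellinger error is bounded for the machine of Theorem 8. This is a reason to prefer $S_{Kt}$ whenever the reference machine is an efficient one.

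The closest earlier negative result is that of Hutter (2006), who showed that prediction with $2^{-Km}$, where $Km$ is monotone complexity, can fail in stochastic environments. His arguments use either the fact that its conditional values are powers of two or a specially built machine. The sum defining $S_{\text{Fast}}$ is not restricted to powers of two, and Theorem 3 instead applies to all fast machines through their running time. The device of adding a privileged branch to a universal machine also appears in that paper. Leike and Hutter (2015) use related choices of prior to make universal agents behave badly. We use the device to obtain good predictions.

Theorem 8 resembles the result of Vovk (1989), whose predictor also requires a polynomial time bound to be fixed in advance. The additional difficulty here is that we may choose only the machine. It must remain universal, and the weights in (2) are prescribed.

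Three questions remain. Theorem 3 uses an asymmetric loss, and we do not know whether every fast machine also fails for 0-1 loss without an oracle. Theorem 7 matches the lower bound almost surely and up to a factor $1+o(1)$ in the informed loss. For the full bound (1) on $\mathcal M_1$ with $D_n=O(\log n)$, we have only placed the critical simulation exponent between 2 and 8. Finally, we have not decided unconditionally whether one machine serves all polynomial-time measures. By Theorems 11 and 12, a negative answer would prove P ≠ NP, and a positive answer needs an argument that does not relativise.
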